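# Conditional Generative Models are Not Sufficient to Sample from the Effect of Treatment on the Treated

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman, Jordan and Kocaoglu showed that every identifiable effect of a hard intervention can be sampled exactly by training conditional generative models, generating synthetic data with them, and training again. We show that this principle fails for the effect of treatment on the treated (ETT). On their four-variable napkin graph with a binary treatment, the ETT is identifiable. Yet in the worst case no finite network of perfectly trained models samples it better than uniform noise, however often it retrains. We give a complete graphical criterion for exact sampling. Where the criterion fails, we determine the cost of approximation: with $k$ model calls per synthetic example and a treated fraction of at least $\pi$, error $\varepsilon$ takes $\log_{2k}(1/(\pi\varepsilon))\pm O(1)$ rounds of training. Finally, consider soft interventions that flip the two treatment values with probabilities $\alpha$ and $\beta$. On the same graphs, with large alphabets, exact sampling is possible if and only if $\alpha+\beta\le 1$. All lower bounds persist given data from every hard intervention.

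## 1 Introduction

Generative models make it possible to ask causal questions about images and text, for which likelihoods are hard to obtain. Consider hospital records with a referral note $W_1$, a triage decision $W_2$, a binary drug indicator $X$ and a follow-up scan $Y$. Suppose they follow the napkin graph

$$W_1\to W_2\to X\to Y,\qquad X\leftrightarrow W_1\leftrightarrow Y.$$

The ID-GEN algorithm of Rahman, Jordan and Kocaoglu [1] generates scans from $P(y\mid do(X=0))$, the population in which nobody gets the drug. A physician reviewing current practice has a different question: what would the scans of the *treated* patients have looked like without it? Because $X$ is binary, this is also identifiable [2]:

$$P(Y_0=y\mid X=1)=\frac{P(y\mid do(X=0))-P(y,X=0)}{P(X=1)}.\tag{1}$$

Both terms in the numerator have exact samplers. ID-GEN handles arbitrarily nested sums, products and ratios by retraining on synthetic data, so one may hope that further retraining handles (1), or some other formula for the same quantity. The same issue arises for soft interventions, which [1] lists as future work.

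In this paper we determine what is achievable by any algorithm built from the two operations of ID-GEN, sampling and conditional training. We grant all the assumptions of [1], including perfect training. Our contributions are the following.

- We characterize the graphs on which the ETT can be sampled exactly, and extend the characterization to the joint law of the outcomes and the natural values of several treatments (Theorem 3.3). Identifiability does not imply samplability.
- We give an approximate sampler, SUB-GEN, and prove that its number of training rounds is optimal up to an additive constant (Theorem 3.4).
- We classify all soft interventions that randomly flip a binary treatment according to whether they need a finite network, need an unbounded loop, or cannot be sampled exactly at bounded expected cost (Theorem 3.5).

## 2 Background

**Structural causal models.** Let $G$ be an acyclic directed mixed graph on a set $\mathbf V$ of $n$ variables. Each variable has a finite alphabet with at least two symbols. An SCM is a semi-Markovian structural causal model compatible with $G$ whose observational distribution $P$ is strictly positive. As usual, a mechanism may ignore some of its arguments. A c-component is a connected component of the bidirected edges. The treatments $\mathbf X$ are binary, and the outcomes $\mathbf Y$ are disjoint from them. We write $\mathbf A$ for the ancestors of $\mathbf X\cup\mathbf Y$, including these variables themselves.

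**Natural values.** Under an intervention, the natural value $X^\natural$ of a treatment is the output of its own mechanism, while its children receive the assigned value [5]. We study three estimands.

- For a single treatment, the ETT is the law of $\mathbf Y_0$ given $X=1$.
- For any set of treatments, $J$ is the law of $(\mathbf X^\natural,\mathbf Y)$ under $do(\mathbf X=\mathbf 0)$.
- For a single treatment, $F_{\alpha,\beta}$ is the law of $\mathbf Y$ when a natural 0 is changed to 1 with probability $\alpha$ and a natural 1 is changed to 0 with probability $\beta$.

**Results we use.**

1. *ID-GEN* [1]. If every trained model samples its intended conditional, ID-GEN samples any identifiable $P(\mathbf y\mid do(\mathbf x))$ exactly. Its recursion depends only on the graph and the query.
2. *C-factors* [4]. Fix a topological order of $\mathbf A$. Each c-component $S$ of $G[\mathbf A]$ satisfies $P(v_S\mid do(v_{\mathbf A\setminus S}))=\prod_{W\in S}P(v_W\mid v_{<W})$.
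3. *Linear Bernoulli factory* [8, Theorem 1]. Given $\delta>0$ and a coin of unknown bias $p$ with $2p\le1-\delta$, one can produce a coin of bias exactly $2p$ with at most $19/\delta$ flips in expectation.

## 3 SUB-GEN: the reach of generative model-based counterfactual sampling

### 3.1 Training schemes and the challenge of subtraction

**Definition 3.1 (Training scheme).** An $(r,k)$-scheme is a finite collection of models arranged in rounds $0,\dots,r$. Round 0 consists of the *data source*, which returns a sample of $P$. Every later model has a *generator*, a finite decision tree that does not depend on the SCM:

- each internal node either rolls a die with fixed probabilities or calls a model of an earlier round on a specified input;
- each path contains at most $k$ calls;
- each leaf is labelled with a training example $(O,H)$.

On input $h$, the trained model returns a fresh sample of $O$ given $H=h$, or a fixed symbol if $H=h$ has probability zero. The scheme's output is a designated model on a designated input. Its *error* is the supremum, over SCMs, of the total variation distance between its output and the estimand. It is *exact* if the error is zero.

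A scheme may depend on the graph and the alphabets, train any number of models per round, and condition on arbitrarily rare events. A chain of calls can be split over several rounds with two calls each, by training a model for each prefix of the chain. Hence ID-GEN is an $(r_0,2)$-scheme, where $r_0$ depends only on $G$.

**Definition 3.2 (Conflict).** A conflict is a treatment $X$ and a child $C$ of $X$ that lie in the same c-component of $G[\mathbf A]$.

**Example.** In the napkin graph, $(X,Y)$ is a conflict. Let $U_1,U_2$ be hidden fair bits and let $N$ be a noise bit that is rarely 1. Set

$$W_1=U_1\oplus U_2,\qquad W_2=W_1\oplus N,\qquad \Pr(X=1\mid W_2,U_1)=t(W_2\oplus U_1).$$

Let $Y=U_2$ if $X=0$, and let $Y$ be a fresh fair bit if $X=1$. With $\bar t=(t(0)+t(1))/2$,

$$P(w_1,w_2,x,y)=\tfrac14\Pr(N=w_1\oplus w_2)\cdot\begin{cases}\bar t&x=1,\\ 1-t(w_1\oplus w_2\oplus y)&x=0.\end{cases}$$

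Compare $t=(\zeta,0)$ with $t=(0,\zeta)$ for small $\zeta$. Nearly all treated patients have $Y_0=0$ in the first model and $Y_0=1$ in the second. However, the two observational distributions agree within a factor $1-\zeta$ in *every* cell. Conditioning on a rare event therefore cannot expose the difference, and a round of training multiplies the logarithmic discrepancy by at most $2k$. This obstruction can be planted in every graph with a conflict.

**Theorem 3.3 (Exact sampling).** *For every graph and all alphabets, $J$ has an exact scheme if and only if there is no conflict. For a single treatment $X$, the same holds for the ETT. If there is a conflict, every scheme for the ETT has error at least $1-1/m$, where $m$ is the smallest alphabet size in $\mathbf V\setminus\{X\}$.*

For a single outcome with $m$ symbols, ignoring the data and returning a uniform symbol already has error at most $1-1/m$.

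### 3.2 Recursive training of SUB-GEN and the optimal number of rounds

Suppose models $M_{+1}$ and $M_{-1}$ return $\omega\in\Omega$ with probabilities $a(\omega)\ge b(\omega)>0$ respectively, and return $\bot$ otherwise. We want a sample proportional to $a-b$.

It would suffice to draw $\omega$ from $a$ and a uniform threshold $\theta\in[0,1]$, and to keep $\omega$ when $\theta a(\omega)>b(\omega)$. We cannot evaluate this comparison. We can, however, train a one-bit generative model that leans toward the right answer, and sharpen it by retraining on its own output.

**Algorithm 1: SUB-GEN$(M_{+1},M_{-1},j,k)$.** Put $K=(2k)^j$ and $\lambda=1/(2jK)$. A context is a tuple $(\omega,\theta,s,\kappa)$ with $\omega\in\Omega$, $\theta\in\{1/K,2/K,\dots,1\}$, $s\in\{\pm1\}$ and $\kappa\in\{\lambda,1\}$.

1. **Compare.** Draw $(\theta,s,\kappa)$ uniformly. Draw $B\in\{\pm1\}$ so that $B=s$ has odds $\kappa\theta^s$. Draw $\omega$ from $M_B$. Train $D_0$ to generate $\mathbb 1\{B=s\}$ given the context.
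2. **Sharpen,** for $i=0,\dots,j-1$. Draw a context uniformly, and draw $B$ so that $B=s$ has odds $\kappa$. Call $D_i(\omega,\theta,B,\lambda)$ a total of $k$ times. Train $D_{i+1}$ to generate $\mathbb 1\{B=s\}$ given the context and the event that all $k$ answers are 1.
3. **Accept.** Draw $\omega$ from $M_{+1}$ and draw $\theta$ uniformly. Accept if $\omega\neq\bot$ and $D_j(\omega,\theta,+1,1)$ returns 1. Train the output model to generate $\omega$ given acceptance.

Each sharpening round multiplies moderate log-odds by nearly $2k$, which is the largest factor possible.

**Theorem 3.4 (Optimal number of rounds).** *Suppose there is a conflict. Let $k\ge2$, $0<\varepsilon<1/4$ and $0<\pi\le1/4$. There is a constant $c_G$, independent of $k,\varepsilon,\pi$ and the alphabets, for which the following hold.*

*(i) Let $P(\mathbf y\mid do(x))$ be identifiable. Let $R$ be the least $r$ such that an $(r,k)$-scheme samples the ETT within $\varepsilon$ on all SCMs with $P(X=1)\ge\pi$. Then*

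$$\log_{2k}\frac1{16\pi\varepsilon}\ \le\ R\ \le\ \log_{2k}\frac1{\pi\varepsilon}+c_G .$$

*(ii) Let $P(\mathbf y,\mathbf x_I\mid do(\mathbf x_{\mathbf X\setminus I}))$ be identifiable for all $I\subseteq\mathbf X$. Then the number of rounds needed to sample $J$ within $\varepsilon$ on all SCMs lies between $\log_{2k}(1/(16\varepsilon))$ and $\log_{2k}(1/\varepsilon)+c_G$.*

*The lower bounds do not require identifiability.*

Attaining the factor $2k$ uses rare conditioning events. With $k=2$, $\lambda=1$ and $K=2^j$ instead, each sharpening round doubles the log-odds and conditions on an event of probability at least $1/4$ in every context. This variant needs about twice the optimal number of rounds.

### 3.3 Soft interventions

Splitting on the natural value and applying (1) to both treatment values gives

$$F_{\alpha,\beta}(\mathbf y)=\alpha P(\mathbf y\mid do(1))+\beta P(\mathbf y\mid do(0))+(1-\alpha-\beta)P(\mathbf y).\tag{2}$$

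A *looping sampler* is a procedure that calls the models of a fixed scheme adaptively, with no cap on the number of calls. Its expected number of calls must be bounded uniformly over SCMs.

**Theorem 3.5 (Soft interventions).** *Let $P(\mathbf y\mid do(x))$ be identifiable.*

*(i) If there is no conflict, or if $\alpha+\beta\le1$, then $F_{\alpha,\beta}$ has an exact scheme.*

*Now suppose there is a conflict, $\alpha+\beta>1$, and every variable other than $X$ has more than $8/(\alpha+\beta-1)$ symbols.*

*(ii) No scheme for $F_{\alpha,\beta}$ is exact.*

*(iii) An exact looping sampler exists if and only if $\max(\alpha,\beta)<1$.*

**Experimental data.** We prove all lower bounds in a stronger model, in which round 0 also contains a source for every hard interventional distribution. These experiments do not record the natural values of the variables they set. With such sources, the upper bounds need no identifiability assumption. The results then apply even to two confounded variables $X\to Y$, observed in both a randomized trial and an observational study.

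## 4 Related work

Shpitser and Pearl [2] introduced the no-conflict condition for a single treatment. They showed that it characterizes identifiability of the ETT when the treatment's alphabet is unrestricted, with the napkin as a negative example. They also noted identity (1) for binary treatments. The positive half of Theorem 3.3 reads their formula as a sampler. The negative half is new: their condition continues to govern sampling when identifiability no longer requires it. Interventions that depend on natural values are developed in [5]. Sending a parity along a bidirected path is an idea from the counterexamples in [3].

Rahman et al. [1] prove their theorem for hard interventions, and our results delimit its extension without contradicting it. Neural causal models [13] address counterfactuals by fitting a whole SCM jointly, which is outside Definition 3.1.

The difficulty of subtraction is familiar from Bernoulli factories. Keane and O'Brien [6] characterized the functions of a coin's bias that can be simulated, and Nacu and Peres [7] and Huber [8] studied the cost. Mossel and Peres [9] connected finite automata to rational functions, an idea echoed in Theorem 3.5(ii). These works do not treat causal graphs or rounds of conditional training.

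Lemma B.1 is the composition argument of pure differential privacy [10], with an extra factor of two for conditioning. Schulman and Srivastava [11] studied multiplicative perturbations in causal identification. Filtering generated samples with a classifier appears in [12], where the classifier's numerical output is available.

## 5 Conclusion

Conditional generative models sample every identifiable hard intervention, but they sample the ETT exactly only on graphs without a conflict. On the remaining graphs with an identifiable effect, the best attainable error falls by a factor of $2k$ per round of retraining and never reaches zero. For randomized flips of the treatment over large alphabets, exact sampling ends at $\alpha+\beta=1$.

## References

[1] M. M. Rahman, M. Jordan, M. Kocaoglu. Conditional generative models are sufficient to sample from any causal effect estimand. NeurIPS, 2024. arXiv:2402.07419.

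[2] I. Shpitser, J. Pearl. Effects of treatment on the treated: identification and generalization. UAI, 2009. arXiv:1205.2615.

[3] I. Shpitser, J. Pearl. Complete identification methods for the causal hierarchy. JMLR, 2008.

[4] J. Tian, J. Pearl. A general identification condition for causal effects. AAAI, 2002.

[5] T. S. Richardson, J. M. Robins. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington, 2013.

[6] M. S. Keane, G. L. O'Brien. A Bernoulli factory. ACM Trans. Model. Comput. Simul., 1994.

[7] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.

[8] M. Huber. Nearly optimal Bernoulli factories for linear functions. Combin. Probab. Comput., 2016. arXiv:1308.1562.

[9] E. Mossel, Y. Peres. New coins from old: computing with unknown bias. Combinatorica, 2005.

[10] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

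[11] L. J. Schulman, P. Srivastava. Stability of causal inference. UAI, 2016.

[12] S. Azadi, C. Olsson, T. Darrell, I. Goodfellow, A. Odena. Discriminator rejection sampling. ICLR, 2019.

[13] K. Xia, Y. Pan, E. Bareinboim. Neural causal models for counterfactual identification and estimation. ICLR, 2023.

## A Limitations and future work

(i) As in ID-GEN, trained models are used only as samplers. An algorithm that reads exact likelihoods or classifier logits can subtract them numerically, and our lower bounds do not cover it. (ii) The upper bounds assume perfect training, and we give no finite-sample analysis or experiments. (iii) The error $1-1/m$ in Theorem 3.3 uses a rare treatment. For a common treatment, the correct statement is Theorem 3.4. (iv) We do not classify counterfactuals that join outcomes from several different interventions.

## B Theoretical analysis

### B.1 Two invariants of training schemes

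**Lemma B.1.** *Fix an $(r,k)$-scheme.*

*(a) If two families of data sources agree pointwise within a factor $e^{\pm\delta}$, then every model, on every input, has output probabilities that agree within $e^{\pm(2k)^r\delta}$.*

*(b) Suppose the source probabilities are rational functions of a parameter $z$ on an interval, with supports independent of $z$. Then the same is true of every model.*

*Proof.* We use induction on the round. The probability of a leaf of a generator is a constant times at most $k$ output probabilities of earlier models.

For (a), suppose those earlier probabilities agree within $e^{\pm\delta'}$. Then $\Pr(O=o,H=h)$ and $\Pr(H=h)$, which are sums of leaf probabilities, agree within $e^{\pm k\delta'}$. In particular, the same inputs have probability zero. On all other inputs, the quotients agree within $e^{\pm2k\delta'}$.

For (b), each leaf probability is rational in $z$ and is either always positive or always zero. Sums, and quotients by positive functions, preserve this property. ∎

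### B.2 A hard family for every conflict

**Lemma B.2.** *Let $(X,C)$ be a conflict. Let $m\ge2$ be at most every alphabet size in $\mathbf V\setminus\{X\}$, and let $0<\eta<1$. There is a $\mathbb Z_m$-valued function $\tau$ of the outcomes and the natural values of the other treatments with the following property. For every $t:\mathbb Z_m\to[0,1)$ with mean $\bar t>0$, there is an SCM $\mathcal M_t$ carrying random variables $\sigma,N\in\mathbb Z_m$, unaffected by interventions on treatments, such that:*

*(a) $\sigma$ is uniform and $\Pr(X^\natural=1\mid\sigma)=t(\sigma)$. The variable $N$ is independent of $(\sigma,X^\natural)$, its law does not depend on $t$, and $\Pr(N\ne0)\le n\eta$.*

*(b) If $X$ is set to 0, then $\tau=\sigma-N$. If $X$ is set to 1, then $\tau$ is uniform and independent of $(\sigma,X^\natural)$. The values assigned to other treatments do not matter.*

*(c) A data source that intervenes on $X$ does not depend on $t$. Every other source has the form*

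$$P_t(v)=\begin{cases}\phi(v)\,\bar t& v_X=1,\\ \sum_{s\in\mathbb Z_m}\phi(v,s)\,(1-t(s))& v_X=0,\end{cases}\tag{3}$$

*with nonnegative coefficients $\phi$ that do not depend on $t$.*

*Proof.* We describe $\mathbb Z_m$-valued mechanisms for the variables other than $X$. For a larger alphabet, partition it into $m$ nonempty classes. A mechanism then computes a class and outputs a uniform member of it, and its children read only the class. Variables outside $\mathbf A$ are independent and uniform.

**Construction.** Call the members of $\mathbf X\cup\mathbf Y$ *roots*. Every other vertex of $\mathbf A$ has a child in $\mathbf A$, and we choose one as its *successor*. This partitions $\mathbf A$ into trees directed toward the roots. Let $\mathrm{in}(W)$ be the sum of the values of the vertices whose successor is $W$. By acyclicity, $C$ is not in the tree of $X$.

Take a simple bidirected path $X=V_0\leftrightarrow V_1\leftrightarrow\dots\leftrightarrow V_\ell=C$ in $G[\mathbf A]$. Place an independent uniform latent $U_i\in\mathbb Z_m$ on the edge between $V_{i-1}$ and $V_i$. Define terms $\xi_W$ for $W\in\mathbf A$:

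- $\xi_X=-U_1$.
- $\xi_{V_i}=U_i-U_{i+1}$ for $0<i<\ell$.
- $\xi_C=U_\ell$ if $C$ receives $X=0$. Otherwise $\xi_C$ is a private uniform variable.
- Off the path, $\xi_W$ is private noise that is 0 with probability $1-\eta$ and uniform with probability $\eta$.

For $W\ne X$, set $W=\mathrm{in}(W)+\xi_W$. Put $\sigma=\mathrm{in}(X)+\xi_X$, and let $X=1$ with probability $t(\sigma)$, using private randomness. These mechanisms respect $G$. The only use of a treatment by another mechanism is $C$ reading $X$.

Let $N$ be the sum of the off-path terms, and let $\tau$ be minus the sum of the roots other than $X$.

**Part (a).** The tuple $(\xi_X,\xi_{V_1},\dots,\xi_{V_{\ell-1}})$ is a bijective image of $(U_1,\dots,U_\ell)$, so its entries are independent and uniform. The variable $\sigma$ is the sum of $\xi_W$ over the tree of $X$. This sum includes $\xi_X$ and excludes $\xi_C$. Hence $\sigma$ is uniform and independent of all off-path terms. A union bound gives $\Pr(N\neq0)\le n\eta$.

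**Part (b).** We have $\sigma-\tau=\sum_{W\in\mathbf A}\xi_W$. If $C$ receives 0, the path terms telescope to zero, leaving $N$. If $C$ receives 1, then $\tau$ contains an independent uniform summand.

**Part (c).** Only the mechanism of $X$ uses $t$. If $X$ is not intervened on, then

$$P_t(v)=\sum_u\Phi(v,u)\,\Pr\big(X=v_X\mid\sigma=\mathrm{in}(X)-u_1\big).$$

Here $\mathrm{in}$ is evaluated at $v$, and $\Phi$ is $m^{-\ell}$ times the factors of all the other variables, with indicators for intervened variables. For $v_X=0$, group the terms by $s=\mathrm{in}(X)-u_1$. For $v_X=1$, the function $\Phi$ depends on $u$ only through the differences $u_i-u_{i+1}$. It is therefore unchanged when a common constant is added to all $u_i$. Averaging over this constant replaces $t(\cdot)$ by $\bar t$.

**Positivity.** For the observational source and any $v$, choose $u_\ell=v_C-\mathrm{in}(C)$. Then choose $u_{\ell-1},\dots,u_1$ to match the values on the interior of the path. The private noises have full support, so $\Phi(v,u)>0$. Since $\bar t>0$ and $t<1$, (3) is strictly positive. ∎

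### B.3 Soundness of SUB-GEN

**Lemma B.3.** *Let $j\ge1$, $k\ge2$ and $\mu=\sum_\omega(a(\omega)-b(\omega))>0$. SUB-GEN uses $j+2$ further rounds with at most $k$ calls per generator. Its output is within total variation distance $8/(\mu K)$ of $(a-b)/\mu$.*

*Proof.* The counts are immediate from the algorithm. Fix $\omega$ and $\theta$, and put $\rho=b(\omega)/a(\omega)\in(0,1]$.

**The odds.** We claim that $D_i(\omega,\theta,s,\kappa)$ returns 1 with odds $\kappa e^{sL_i}$, where

$$L_0=\ln(\theta/\rho),\qquad L_{i+1}=k\,g(L_i),\qquad g(L)=2L-\ln(1+\lambda e^{L})+\ln(1+\lambda e^{-L}).$$

For $D_0$, Bayes' rule gives odds $\kappa\theta^s(a/b)^s$, as claimed. In a sharpening round, each call returns 1 with probability $p_B=\lambda e^{BL_i}/(1+\lambda e^{BL_i})$. The new odds are therefore $\kappa(p_s/p_{-s})^k=\kappa e^{skg(L_i)}$.

**Their growth.** The function $g$ is odd, and

$$g'(L)=2-\frac{\lambda e^L}{1+\lambda e^L}-\frac{\lambda e^{-L}}{1+\lambda e^{-L}}>0 .$$

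For $|L|\le\ln K$, we have $g'(L)\ge2-2\lambda K=2(1-\frac1{2j})$. Thus every $L_i$ has the sign of $L_0$, and

$$|L_{i+1}|\ge 2k\big(1-\tfrac1{2j}\big)\min(|L_i|,\ln K).$$

The multiplier is at least 1, and $(1-\frac1{2j})^j\ge\frac12$. By induction, $|L_j|\ge\min(K|L_0|/2,\ln K)$.

**The acceptance probability.** Since $\theta,\rho\in(0,1]$, we have $|L_0|\ge|\theta-\rho|$. Hence

$$\Big|\frac{e^{L_j}}{1+e^{L_j}}-\mathbb 1\{\theta>\rho\}\Big|\le e^{-|L_j|}\le e^{-K|\theta-\rho|/2}+\frac1K .$$

The average of $e^{-K|\theta-\rho|/2}$ over the grid is at most $2/(K(1-e^{-1/2}))<6/K$. Also, $\Pr(\theta>\rho)$ is within $1/K$ of $1-\rho$. So $\omega$ is accepted with probability within $8/K$ of $1-\rho$.

The unnormalized law $\nu$ of accepted samples therefore satisfies $\|\nu-(a-b)\|_1\le8/K$. Its mass $|\nu|$ is within $8/K$ of $\mu$, and

$$\tfrac12\Big\|\frac{\nu}{|\nu|}-\frac{a-b}{\mu}\Big\|_1\le\frac{\big|\mu-|\nu|\big|+\|\nu-(a-b)\|_1}{2\mu}\le\frac8{\mu K}.\qquad∎$$

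### B.4 Proof of Theorem 3.4

**Lower bounds.** Apply Lemma B.2 with $m=2$ and

$$t^\gamma=\big(2\pi(1-\gamma),\,2\pi\gamma\big),\qquad0\le\gamma\le1.\tag{4}$$

All these SCMs have $P(X=1)=\bar t=\pi$. Since $2\pi\le1/2$,

$$1\le\frac{1-t^\gamma(0)}{1-t^0(0)}\le1+4\pi\gamma,\qquad e^{-4\pi\gamma}\le\frac{1-t^\gamma(1)}{1-t^0(1)}\le1 .$$

By (3), the sources for $t^\gamma$ and $t^0$ agree within $e^{\pm4\pi\gamma}$, whatever the value of $\eta$. By parts (a) and (b), under $do(\mathbf X=\mathbf 0)$ the probability of $\tau=1$ given $X^\natural=1$ is within $n\eta$ of $\gamma$.

Suppose an $(r,k)$-scheme samples the ETT within $\varepsilon$, and write $K=(2k)^r$. Lemma B.1(a), applied to the event $\tau=1$, gives

$$\gamma-n\eta-\varepsilon\le e^{4\pi\gamma K}(\varepsilon+n\eta).$$

Take $\gamma=4\varepsilon$ and let $\eta\to0$. Then $e^{16\pi\varepsilon K}\ge3$, so $K\ge1/(16\pi\varepsilon)$.

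For $J$, the bound is vacuous unless $\varepsilon\le1/16$. Use $\pi=1/4$ and the event $\{X^\natural=1,\tau=1\}$. The same argument gives $\gamma/4-\varepsilon\le e^{\gamma K}\varepsilon$. Taking $\gamma=16\varepsilon$ yields $K\ge1/(16\varepsilon)$.

**Upper bound for the ETT.** Take $a(\mathbf y)=P(\mathbf y\mid do(0))$, sampled by ID-GEN. Take $b(\mathbf y)=P(\mathbf y,X=0)$, sampled by drawing from $P$ and returning $\bot$ when $X=1$. By (1), $a\ge b>0$ and $\mu=P(X=1)\ge\pi$. Apply Lemma B.3 with $j=\lceil\log_{2k}(8/(\pi\varepsilon))\rceil$.

**Upper bound for $J$.** For $I\subseteq\mathbf X$, let $p_I(\mathbf y)$ be the probability under $do(\mathbf X=\mathbf 0)$ that $\mathbf Y=\mathbf y$ and all natural values in $I$ are 0. Setting a variable to its natural value changes nothing. Induction along a topological order therefore gives

$$p_I(\mathbf y)=P\big(\mathbf y,\mathbf X_I=\mathbf 0\mid do(\mathbf X\setminus I=\mathbf 0)\big),$$

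which ID-GEN can sample as a subprobability. Let $T$ denote the set of treatments with natural value 1. By inclusion–exclusion,

$$J(T,\mathbf y)=\sum_{I\supseteq\mathbf X\setminus T}(-1)^{|I\cap T|}p_I(\mathbf y).$$

There are $3^{|\mathbf X|}$ pairs $(T,I)$ in these sums. Define $M_B$, for $B=\pm1$, as follows. With probability $1/2$, return a uniform pair $(T,\mathbf y)$. Otherwise choose $(T,I)$ uniformly and sample from $p_I$. Return $(T,\mathbf y)$ if the sample is $\mathbf y\neq\bot$ and $(-1)^{|I\cap T|}=B$, and return $\bot$ otherwise.

Then $b>0$ and $a-b=\mu J$ with $\mu=1/(2\cdot3^{|\mathbf X|})$. Apply Lemma B.3 with $j=\lceil\log_{2k}(8/(\mu\varepsilon))\rceil$. ∎

### B.5 Proof of Theorem 3.3

**No conflict.** Under $do(\mathbf X=\mathbf 0)$, consider the probability that the mechanisms in $\mathbf A$ output the assignment $v$. Different c-components use disjoint sets of latents, so this probability is a product over the c-components $S$ of $G[\mathbf A]$.

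Let $v^S$ be $v$ with the treatments outside $S$ reset to 0. No member of $S$ has a treatment parent inside $S$. The factor for $S$ is therefore its ordinary c-factor evaluated at $v^S$. By the c-factor formula, the product equals

$$\prod_S\ \prod_{W\in S}P\big(v_W\mid v^S_{<W}\big).$$

Train these observational conditionals and sample them in topological order. When sampling $W$, feed in the sampled value of each earlier treatment in its own c-component, and 0 for every other earlier treatment. This samples $J$ exactly. For a single treatment, one more round conditions on $X^\natural=1$ and gives the ETT.

**Conflict.** The lower bounds in Theorem 3.4 diverge as $\varepsilon\to0$, so no scheme is exact.

For the stronger claim about the ETT, apply Lemma B.2 with $t_s=\zeta\cdot\mathbb 1_{\{s\}}$ for $s\in\mathbb Z_m$ and $0<\zeta<1$. These functions have the same mean. By (3), their sources agree within a factor $(1-\zeta)^{\pm1}$.

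Fix an $(r,k)$-scheme. Under $t_0$, it gives some event $\{\tau=s\}$ probability at most $1/m$. By Lemma B.1(a), under $t_s$ it gives this event probability at most $(1-\zeta)^{-(2k)^r}/m$. The true ETT under $t_s$ gives it probability at least $1-n\eta$. Letting $\zeta,\eta\to0$ shows that the error is at least $1-1/m$. ∎

### B.6 Proof of Theorem 3.5

**Part (i).** If $\alpha+\beta\le1$, then (2) is a mixture of exactly samplable laws. If there is no conflict, draw $(x,\mathbf y)$ from $P$ and toss the policy's coin. If the treatment is flipped, replace $\mathbf y$ by a sample of $\mathbf Y_{1-x}$ given $X=x$. Theorem 3.3 provides this sample for either value of $x$.

**Part (ii).** Let $m$ be the smallest alphabet size in $\mathbf V\setminus\{X\}$, and let $\eta=1/(2n)$. In Lemma B.2, take $t(0)=z$ and $t(s)=1/2$ for $s\neq0$. For $z\in[0,1)$ this defines an SCM.

The formulas (3) are affine in $z$. On the larger interval $\mathcal I=(-(m-1)/2,\,1)$, we still have $\bar t>0$ and $t<1$. They therefore define probability distributions with constant supports throughout $\mathcal I$, whether or not these come from an SCM. By Lemma B.1(b), the probability $q(z)$ that a given scheme outputs $\tau=0$ is a nonnegative rational function on $\mathcal I$.

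For $z\in[0,1)$, Lemma B.2 gives $P(\tau=0\mid do(x))=1/m$ for both values of $x$. It also gives

$$P(\tau=0)=w(z):=\frac{\bar t}m+\frac1m\sum_s(1-t(s))\Pr(N=s).$$

If the scheme is exact, then (2) implies

$$q(z)=\frac{\alpha+\beta}m-(\alpha+\beta-1)\,w(z)$$

on $[0,1)$. Both sides are rational, so the identity holds on all of $\mathcal I$.

At $z=1-m/2\in\mathcal I$, every term of $w$ is nonnegative. The term with $s=0$ contributes $\frac12\Pr(N=0)\ge\frac14$. Hence $q(z)\le2/m-(\alpha+\beta-1)/4<0$, a contradiction.

**Part (iii), existence.** Let $c=1-\max(\alpha,\beta)>0$. Write $F_{\alpha,\beta}=a-b$, where

$$a=\alpha P(\cdot\mid do(1))+\beta P(\cdot\mid do(0)),\qquad b=(\alpha+\beta-1)P(\cdot).$$

Since $\alpha+\beta>1$, each of $\alpha,\beta,1-\alpha,1-\beta$ is at least $c$. So the policy assigns each treatment value with probability at least $c$, whatever the natural value. This gives $a-b\ge ca$.

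Train a model for the law proportional to $a+b$. Also train a model that generates the mixture label given $\mathbf y$. The latter is a coin of bias $p=b(\mathbf y)/(a(\mathbf y)+b(\mathbf y))$, and

$$1-2p=\frac{a(\mathbf y)-b(\mathbf y)}{a(\mathbf y)+b(\mathbf y)}\ge\frac c2 .$$

Draw $\mathbf y$ from the mixture and reject it with probability $2p$, using the linear Bernoulli factory. Repeat until a sample is accepted. The accepted sample has law $a-b$. The mass of $a+b$ is at most 3, so each trial succeeds with probability at least $1/3$. By Wald's identity, the expected number of calls is at most $3(1+38/c)$.

**Part (iii), impossibility.** After relabelling the values of $X$ if necessary, assume $\alpha=1$ and $\beta>0$. Use the family (4) with $\pi=1/4$.

The alphabets have at least four symbols, so each vertex on the successor path from $C$ to its root can carry a second bit. At $C$, this bit copies the treatment received. At each later vertex, it copies the preceding second bit. Each copy is flipped independently with probability $\eta$. This multiplies $\Phi(v,u)$ by a positive factor that depends only on $v$, so positivity and (3) are preserved.

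Let $E$ be the event that $\tau=1$ and the second bit at the root is 0. Outside a noise event of probability at most $2n\eta$, the event $E$ occurs under the policy exactly when $X^\natural=1$, the treatment is flipped, and $\sigma=1$. Hence $F_{1,\beta}(E)\le2n\eta$ for $\gamma=0$, and $F_{1,\beta}(E)\ge\beta/4-2n\eta$ for $\gamma=1$. The sources of these two SCMs agree within $e^{\pm1}$.

Suppose an exact looping sampler makes at most $T$ expected calls to the models of an $(r,k)$-scheme, and put $L=8T/\beta$. By Markov's inequality, for $\gamma=1$ it outputs an element of $E$ within $L$ calls with probability at least $\beta/8-2n\eta$. By Lemma B.1(a), each such run is at least $e^{-(2k)^rL}$ times as likely for $\gamma=0$. Therefore

$$2n\eta\ \ge\ e^{-(2k)^rL}\,(\beta/8-2n\eta),$$

which is false for sufficiently small $\eta$. ∎
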